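# Optimal Sketch Size and Communication for Differentially Private Distributed Cardinality Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data holders who jointly count the distinct elements of their sets usually merge sketches built with a common hash function. Since they all know this function, the released count must be differentially private even when the function is public. The DP-DICE protocol of Wang et al. achieves this with the FMS sketch. For relative error $\alpha$, cardinalities up to $N$ and $(\varepsilon,\delta)$-differential privacy, that sketch takes on the order of $(\alpha^{-2}+\sqrt{\log(1/\delta)}/(\alpha\varepsilon))\log N$ bits. We remove the factor $\log N$, obtain pure $\varepsilon$-differential privacy, and prove that the optimal size of a mergeable sketch for this task is

$$\Theta\left(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}+\frac{(\log\log N)^2}{\varepsilon}\right)\text{ bits}.$$

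We also prove that $d\ge3$ data holders must communicate $\Omega(d/(\alpha\varepsilon))$ bits, even with interaction, private randomness and a trusted coordinator. Our one-message protocol therefore has optimal data-holder communication whenever $\alpha\le(\log\log N)^{-2}$.

## 1 Introduction

Private distributed cardinality estimation (PDCE) asks for the size of a union of confidential sets. Two examples show what is required.

**Patient Counting.** Clinics want to count the people treated for a condition, although some patients attend several clinics. The answer must not tell one clinic whether a given person attended another.

**Network Measurement.** Operators want to count the clients seen by their gateways. Each gateway can afford only a short report.

Mergeable sketches such as Flajolet–Martin (FM) [2] and HyperLogLog (HLL) [3] give short reports and remove duplicates. They can also provide differential privacy when the hash function is secret [4, 5, 6]. Wang et al. [1] pointed out that this secrecy fails against a curious data holder. Their protocol DP-DICE adds noise to a sensitivity-one statistic of a bitmap sketch, FMS, and is private for every hash function.

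FMS stores a bitmap for each of about $\log N$ scales, although only a few scales are informative for a given set. Non-private algorithms avoid this cost by compression [7, 8]. However, one well-chosen element can make a compressed sketch discard the scale in use, so compression interferes with privacy. We resolve this conflict and determine the remaining cost of privacy. Our contributions are the following.

- We give a private estimator for a compressed HLL sketch of $O(m)$ bits. It is $\varepsilon$-differentially private for every hash function. Once $m\gtrsim(\log\log N)^2/\varepsilon$, its error on a set of size $n$ is $O(n/\sqrt m+n/(\varepsilon m)+1/\varepsilon)$ (Theorem 3). FMS uses about $m\log N$ bits for relative error $1/\sqrt m$.
- We prove an $\Omega(d/(\alpha\varepsilon))$ communication lower bound for arbitrary interactive protocols (Theorem 4).
- We prove that mergeable sketches need $\Omega((\log\log N)^2/\varepsilon)$ bits under pure privacy (Theorem 5). Hence all three terms of our upper bound are necessary (Theorem 6).

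## 2 Problem Formulation

### 2.1 PDCE Problem

Data holder (DH) $j\in[d]=\{1,\dots,d\}$ has a subset $S_j$ of a finite universe $U$. Write $S=\bigcup_jS_j$ and $n=|S|$. Let $N\le|U|$ be the largest cardinality to be supported.

An estimate $\hat n$ is **$(\alpha,n_0)$-accurate** if $P(|\hat n-n|\le\alpha n)\ge2/3$ for every fixed input with $n_0\le n\le N$. Here $n_0$ is a positive integer, and the probability includes the choice of the hash function.

A **mergeable sketch** of $b$ bits consists of a random seed $h$ and, for each $h$, a map $\mathrm{sk}_h:2^U\to\{0,1\}^b$. We require that $\mathrm{sk}_h(A\cup B)$ be determined by $h$, $\mathrm{sk}_h(A)$ and $\mathrm{sk}_h(B)$. A randomized estimator $\mathcal A_h$ turns the sketch into $\hat n$.

Throughout, $0<\varepsilon\le1$, $\log=\log_2$ and $z_+=\max\{z,0\}$.

### 2.2 Threat Model and Privacy Goals

We use the setting of [1] and also allow DHs to collude.

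- **Assumption 1.** Several computation parties (CPs) aggregate the reports by secure multiparty computation (MPC). At least one CP is honest.
- **Assumption 2.** The DHs follow the protocol but may pool what they see.
- **Assumption 3.** The seed $h$ and the output $\hat n$ are public.

We have two targets.

- **Target 1.** The estimator is **public-hash private**: for every $h$, the map $S\mapsto\mathcal A_h(\mathrm{sk}_h(S))$ is $\varepsilon$-differentially private. This protects an element however many DHs hold it.
- **Target 2.** The estimate is accurate, and each DH supplies as few bits as possible.

## 3 Preliminaries

### 3.1 Differential Privacy

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if

$$P(\mathcal M(S)\in E)\le e^\varepsilon P(\mathcal M(S')\in E)+\delta$$

for all events $E$ and all $S,S'$ that differ by adding or removing one element. For $\delta=0$ we write $\varepsilon$-DP.

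**Theorem 1 (exponential mechanism [9]).** *Let $\mathcal C$ be a fixed finite set. Suppose each score $q_S(c)$, $c\in\mathcal C$, changes by at most $\Delta$ when one element is added to $S$. Then sampling $c$ with probability proportional to $\exp(\varepsilon q_S(c)/(2\Delta))$ is $\varepsilon$-DP.*

### 3.2 FMS Sketch and DP-DICE Protocol

FMS is an $m\times w$ bit matrix with $w=\lceil\log(N/m)+6\rceil$. Each element sets one bit, in a uniform row and a geometrically distributed column. DP-DICE releases the number $Z$ of zero bits plus noise of standard deviation $\sigma=\Theta(\sqrt{\log(1/\delta)}/\varepsilon)$.

Theorem 3 of [1] gives the mean and variance of $Z$. The accompanying approximate analysis yields relative standard error about

$$\frac{\ln2}{\sqrt m}\sqrt{1+\frac{\sigma^2}{m}}.$$

(The noise term is printed there as $\sigma^2/(mw^2)$. It should be $\sigma^2/m$, since the same analysis gives $\operatorname{Var}Z\approx m$.) Relative error $\alpha$ thus costs on the order of $(\alpha^{-2}+\sigma/\alpha)w$ bits.

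### 3.3 Coordinator Model

For lower bounds we replace the CPs by one trusted coordinator, who has a private channel to each DH and announces $\hat n$. All parties know a random seed $h$, have private coins, and may use any number of rounds. Seeds and outputs range over finite sets.

Let $\Pi_j$ be the transcript on channel $j$, a nonempty bit string made of self-delimiting messages. Each message of DH $j$ depends only on $h$, $S_j$, its coins and its own transcript so far. The **cost** $C$ is the maximum of $\sum_j|\Pi_j|$. Multiplying the probabilities of successive messages gives the rectangle property

$$P(\Pi_1,\dots,\Pi_d,\hat n\mid h,S_1,\dots,S_d)=f_0(h,\Pi_1,\dots,\Pi_d,\hat n)\prod_{j=1}^d f_j(h,S_j,\Pi_j).\tag{1}$$

The **view** of a group $J$ of DHs is $(h,\hat n,(S_j,\Pi_j)_{j\in J})$. A protocol is **private against $J$** if this view is $(\varepsilon,\delta)$-DP under adding or removing one element in one set outside $J$. A public-hash private sketch of $b$ bits gives a protocol of cost $db$ that is private against every group, with $\delta=0$.

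**Theorem 2 (Woodruff and Zhang [10]).** *Estimating the union size of $d\ge2$ subsets of a universe of size $\lceil\alpha^{-2}\rceil$ within relative error $\alpha$, with probability $2/3$, costs $\Omega(d/\alpha^2)$ bits. This holds with public coins and no privacy requirement.*

For small $\alpha$ and $N\ge n_0\lceil\alpha^{-2}\rceil$, the bound extends to $(\alpha,n_0)$-accurate protocols. Replace each element by $n_0$ copies, and detect an empty union with one extra bit per DH.

### 3.4 Challenges

**Challenge 1. Additive noise needs a large sketch.** In a mergeable sketch, the subsets of an inclusion-minimal set with a given sketch all have different sketches (see Section 5.2, and compare [6]). Every $b$-bit state is therefore reached with at most $b$ elements, so a sensitivity-one statistic varies by at most $2b$. A statistic like $Z$, which moves by about $m$ whenever $n$ doubles, forces $b=\Omega(mw)$.

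**Challenge 2. Compression can overflow.** Overflow is unlikely for a random hash function, but Target 1 covers every hash function. Privacy must also hold at the boundary of overflow.

**Challenge 3. Other protocols might be cheaper.** A lower bound must handle interaction and messages that reveal a little about each of very many elements.

## 4 Our Method

We first describe the sketch and its estimator, and then the protocol built on them.

### 4.1 Our Sketch and Estimator

**Data Structure.** We use HLL registers with the compression of Kane, Nelson and Woodruff [7], in the mergeable form due to Karayel [8]. Our contribution here is the private estimator.

Fix $m\ge2$, and from now on let $w=\lceil\log N\rceil+1$. As in [1], the hash function is fully random. It gives each element $e$ a uniform bucket in $[m]$ and an independent level $L(e)\in[w]$, with $P(L(e)\ge\ell)=2^{1-\ell}$ for $\ell\in[w]$.

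Let $R[i]$ be the largest level of an element of $S$ in bucket $i$, or $0$ if there is none. For $\ell\in[w+1]$ define

$$r_\ell[i]=(R[i]-\ell+1)_+,\qquad Y_\ell=|\{i:r_\ell[i]>0\}|,\qquad \Phi_\ell=\sum_{i=1}^m\big(1+2\lfloor\log(1+r_\ell[i])\rfloor\big).$$

Thus $\Phi_\ell$ is the total length of the Elias gamma codes of the integers $1+r_\ell[i]$.

**Sketch Generation.** Compute $R$ with one hash evaluation and one register update per element. Let $a$ be the least $\ell$ with $\Phi_\ell\le5m$, which exists because $\Phi_{w+1}=m$. The sketch consists of $a$ and the code of $r_a$, padded to

$$b=5m+\lceil\log(w+1)\rceil\text{ bits}.$$

**Cardinality Estimation.** The idea is to let the influence of a level fade to zero before that level overflows. Put $\lambda=\max\{16,2\log(w+1)\}$. Define the *headroom* of level $\ell$ and the score of a pair $(\ell,y)$ by

$$D_\ell=\frac{\min\{m,(5m-\Phi_\ell)_+\}}{\lambda},\qquad q(\ell,y)=\big(D_\ell-|y-Y_\ell|\big)_+.$$

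The candidates are the integer pairs in

$$\mathcal C=\{(1,y):0\le y\le 3m/4\}\cup\{(\ell,y):2\le\ell\le w,\ m/8\le y\le3m/4\}.$$

Sample $(\ell,y)\in\mathcal C$ with probability proportional to $\exp(\varepsilon q(\ell,y)/4)$. Output the occupancy estimate of [11],

$$\hat n=g_\ell(y)=\frac{\ln(1-y/m)}{\ln(1-p_\ell)},\qquad p_\ell=\frac{2^{1-\ell}}m.$$

**Lemma 1.** *The sketch is mergeable, it determines all scores, and the estimator is public-hash private.*

*Proof.* The quantity $\Phi_\ell$ is nonincreasing in $\ell$ and nondecreasing in $S$. The sketch determines $r_\ell=(r_a-(\ell-a))_+$ for every $\ell\ge a$. For a union, $a(A\cup B)\ge\max\{a(A),a(B)\}$, and $r_\ell(A\cup B)$ is the coordinatewise maximum of $r_\ell(A)$ and $r_\ell(B)$. So the two sketches determine the sketch of the union.

For $\ell\ge a$, the sketch determines $Y_\ell$ and $D_\ell$. For $\ell<a$ we have $D_\ell=0$, so every score at that level is zero.

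Adding an element changes at most one register. It changes $Y_\ell$ by at most $1$, and $\Phi_\ell$ by at most $2\log(w+1)\le\lambda$. Hence $D_\ell$ changes by at most $1$ and each score by at most $2$. Theorem 1 applies for every $h$. ∎

**Error Analysis.** The following bound is non-asymptotic. We have not optimized its constants.

**Theorem 3.** *Let $m\ge400\lambda^2/\varepsilon$. For every set of size $n\le N$, with probability at least $0.9$,*

$$|\hat n-n|\le\frac{1280\,n}{\sqrt m}+\frac{4096\,n}{\varepsilon m}+\frac{256}{\varepsilon}.$$

*Consequently, for $n_0\ge512/(\alpha\varepsilon)$ there is an $(\alpha,n_0)$-accurate, public-hash private mergeable sketch of*

$$O\big(\alpha^{-2}+(\alpha\varepsilon)^{-1}+\varepsilon^{-1}(\log\log N)^2\big)\text{ bits}.$$

*Proof.* Write $\eta=\varepsilon/4$ and $K=m/\lambda\le m/16$. Since $m\ge102400/\varepsilon$, both $10\sqrt m$ and $8/\eta$ are at most $m/32$.

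*Step 1: a typical sketch.* The mean $\mu_\ell=\mathbb EY_\ell=m(1-(1-p_\ell)^n)$ satisfies

$$m(1-e^{-np_\ell})\le\mu_\ell\le mnp_\ell.\tag{2}$$

The indicators of $R[i]<\ell$ have pairwise covariance $(1-2p_\ell)^n-(1-p_\ell)^{2n}\le0$. Hence $\operatorname{Var}Y_\ell\le m/4$.

Resampling the bucket of one element changes $Y_1$ by at most $1$. A change requires the old or new bucket to contain another element, which has probability at most $2n/m$. The Efron–Stein inequality gives $\operatorname{Var}Y_1\le n^2/m$.

Let $\ell^*$ be the least level with $np_{\ell^*}\le1/2$. It exists because $np_w\le1/m$. Put $G=\sum_{e\in S}(L(e)-\ell^*+1)_+$. For each integer $s\ge1$, a summand is at least $s$ with probability at most $mp_{\ell^*}2^{1-s}$. Its mean is thus at most $2mp_{\ell^*}$, and its second moment is at most $6mp_{\ell^*}$. So $\mathbb EG\le m$ and $\operatorname{Var}G\le3m$.

By Chebyshev's inequality, the following all hold except with probability $8/400+1/100+12/m<0.04$:

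- $|Y_\ell-\mu_\ell|\le10\sqrt m$ for all $\ell\in[w]$ with $\ell^*-3\le\ell\le\ell^*+4$;
- $|Y_1-\mu_1|\le10n/\sqrt m$;
- $G\le3m/2$.

Fix such a hash function. Then $\Phi_{\ell^*}\le m+2G\le4m$, so $D_{\ell^*}=K$.

*Step 2: at most six levels have positive scores.* If $\ell\ge\ell^*+4$, then (2) gives $Y_\ell\le Y_{\ell^*+4}\le m/32+m/32=m/16$. If $\ell\le\ell^*-3$, then $np_{\ell^*-3}>2$, so

$$Y_\ell\ge Y_{\ell^*-3}\ge m(1-e^{-2}-1/32)\ge13m/16.$$

In both cases, every candidate at level $\ell$ has $|y-Y_\ell|\ge m/16\ge D_\ell$ and score zero.

*Step 3: the sampled candidate.* We have $Y_{\ell^*}\le17m/32$. If $\ell^*>1$, we also have $Y_{\ell^*}\ge m(1-e^{-1/4}-1/32)\ge m/8$. Hence $(\ell^*,Y_{\ell^*}+s)\in\mathcal C$ for all integers $0\le s\le1/\eta$. The total sampling weight is therefore at least $e^{\eta K-1}/\eta$.

Candidates of score zero have total weight at most $wm$. Put $z=\eta K\ge100\lambda$. Since $w\lambda\le e^\lambda$, their probability is at most

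$$e\,w\lambda\, ze^{-z}\le e^{1+\lambda-z/2}<0.001.$$

By Step 2, candidates with positive score and $|y-Y_\ell|>8/\eta$ have total weight at most

$$\frac{12e^{\eta K-8}}{1-e^{-\eta}}\le\frac{24e^{\eta K-8}}{\eta}.$$

Their probability is at most $24e^{-7}<0.022$. So with overall probability at least $0.9$, the events of Step 1 hold, the sampled level lies in $[\ell^*-2,\ell^*+3]$, and $|y-Y_\ell|\le32/\varepsilon$.

*Step 4: inversion.* Now $|y-\mu_\ell|\le10\sqrt m+32/\varepsilon\le m/16$. Both $y$ and $\mu_\ell$ lie in $[0,7m/8]$, where $0\le g_\ell'\le8/(mp_\ell)$. Also $g_\ell(\mu_\ell)=n$.

If $\ell=1$, then $mp_1=1$, and the error is at most $8(10n/\sqrt m+32/\varepsilon)$.

If $\ell\ge2$, then $mnp_\ell\ge\mu_\ell\ge m/16$, so $g_\ell'\le128n/m$. The error is at most $128(n/m)(10\sqrt m+32/\varepsilon)$.

This proves the error bound. For the last assertion, take $m$ to be a sufficiently large constant multiple of $\alpha^{-2}+(\alpha\varepsilon)^{-1}+\lambda^2/\varepsilon$. ∎

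### 4.2 Our Protocol

**Offline Preparation Phase.** The parties agree on $m$, $N$ and $h$. The CPs run the preprocessing of SPDZ [12].

**Data Collection Phase.** DH $j$ computes $\mathrm{sk}_h(S_j)$ and submits its $b$ bits through the client input protocol of [13]. The report length does not depend on the data.

**Data Aggregation Phase.** The CPs securely merge the reports, compute the scores and sample $(\ell,y)$. They reveal only $\hat n$.

### 4.3 Protocol Security and Differential Privacy

SPDZ evaluates any circuit securely, with abort, against active corruption of all but one CP [12, 13]. In the corresponding ideal execution, a coalition sees only $h$, its own inputs and $\hat n$. Changing the membership of one element in any number of the other sets changes $S$ by at most that element. By Lemma 1, the coalition's view is $\varepsilon$-DP.

A real execution additionally incurs the cryptographic error of the MPC and the error of finite-precision sampling. Both can be made negligible.

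### 4.4 Protocol Complexities

Each DH performs $O(1)$ operations per element, compresses once, and supplies $b=O(m)$ bits. The aggregation circuit has size polynomial in $d$, $m$, $w$ and the precision. Our bounds concern sketch size and the inputs supplied by the DHs. We do not claim to reduce the traffic among the CPs.

## 5 Theoretical Evaluation

We compare our construction with every protocol, then with every mergeable sketch, and finally with DP-DICE.

### 5.1 Our Protocol vs. Arbitrary Protocols

**Theorem 4.** *Let $d\ge3$, $\alpha\le1/2000$, $M=\lceil\max\{4n_0,20/\alpha^2\}\rceil\le N$ and $\delta\le1/(dM)$. Consider an $(\alpha,n_0)$-accurate protocol of cost $C$.*

*(a) If it is private against each single DH, then $C=\Omega\big(d\min\{(\alpha\varepsilon)^{-1},(\alpha^2\varepsilon^2M)^{-1}\}\big)$.*

*(b) If it is private against the group $[d-1]$, then $C=\Omega(d/(\alpha\varepsilon))$.*

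Part (b) holds however large $n_0$ is. The proof hides the change in cardinality in a correlation that no two DHs can see. Communication limits what is revealed about the first $d-1$ sets, and privacy of the last set costs a further factor $\varepsilon$.

**Input Distribution.** Let $k=d-1$ and $p=1/k$. Following the "switch" idea of [14], define a distribution $\nu_0$ on triples $\omega=(t,y,x)$. The bits $t$ and $x$ are independent and uniform. Given them, the coordinates of $y\in\{0,1\}^k$ are independent, with mean $1/2$ if $t=1$ and mean $p$ if $t=0$.

Take at most $M$ elements, and draw $\omega_i=(t_i,y_i,x_i)\sim\nu_0$ independently for each element $i$. DH $j\le k$ holds $i$ when $y_{ij}=1$, and DH $d$ holds it when $x_i=1$. Write $\mathbb E_i$ for expectation conditioned on $t_i=0$. Define $V_{ij}$, $u_{ij}$ and $\psi$ by

$$V_{ij}=(h,\Pi_j,y_{<i,j},t_{>i}),\qquad P(y_{ij}=1\mid V_{ij},t_i=0)=p(1+u_{ij}),\qquad\psi(u)=\min\{u^2,|u|\}.$$

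**Information Bound.** The next lemma uses neither accuracy nor privacy. Its proof adapts the Hellinger method of [15] and the conditioning of [16].

**Lemma 2.** *(i) Given $t_i=0$ and $(h,t,x,y_{<i},\Pi_1,\dots,\Pi_d,\hat n)$, the bits $y_{i1},\dots,y_{ik}$ are independent with means $p(1+u_{ij})$.*

*(ii) $\frac1k\sum_{i,j}\mathbb E_i\psi(u_{ij})\le\Lambda$, where $\Lambda=768C/k$.*

*Proof.* (i) By (1), the conditional law of $y_{\ge i}$ is proportional to

$$\prod_{j\le k}P(y_{\ge i,j}\mid t_{\ge i})\,f_j(h,S_j,\Pi_j).$$

This is a product over $j$. When $t_i=0$, its $j$-th factor depends on the conditioning only through $V_{ij}$.

(ii) Fix $j$. For each $i$, let $P_{\tau\xi}$ be the law of $V_{ij}$ given $t_i=\tau$ and $y_{ij}=\xi$. Write $\Delta(P,Q)=\sum_v(\sqrt{P(v)}-\sqrt{Q(v)})^2$, and measure information in nats. We have

$$I(y_{ij};V_{ij}\mid t_i)=I(y_{ij};\Pi_j\mid h,y_{<i,j},t_{\ge i})\le I(y_{ij};\Pi_j\mid h,y_{<i,j},t),$$

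$$I(t_i;V_{ij}\mid y_{ij})=I(t_i;\Pi_j\mid h,y_{\le i,j},t_{>i})\le I(t_i;\Pi_j\mid h,S_j,t_{>i}).$$

Each inequality holds because the added conditioning is conditionally independent of the first argument. By the chain rule, each right side sums over $i$ to at most $H(\Pi_j)$. Moreover $H(\Pi_j)\le2\mathbb E|\Pi_j|$, since adding an end flag to every bit gives a prefix-free code.

Relative entropy is at least $\Delta$. Hence, if $V$ has law $Q_0$ or $Q_1$ according to a bit $A$, the triangle inequality for $\sqrt\Delta$ gives $I(A;V)\ge\frac12\min_aP(A=a)\,\Delta(Q_0,Q_1)$. The values $(0,0),(1,0),(1,1)$ of $(t_i,y_{ij})$ each have probability at least $1/4$. The two informations above are thus at least $\Delta(P_{10},P_{11})/8$ and $\Delta(P_{00},P_{10})/8$. Therefore

$$\sum_i\Delta(P_{00},P_{11})\le2\sum_i\big(\Delta(P_{00},P_{10})+\Delta(P_{10},P_{11})\big)\le64\,\mathbb E|\Pi_j|.\tag{3}$$

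Given $(y_{\le i,j},t_{\ge i})$, the set $S_j$ is independent of the other sets. Its conditional law does not depend on $t_i$, and theirs does not depend on $y_{ij}$. Summing (1) over the other transcripts and the output, and averaging over the inputs, gives a factorization $P_{\tau\xi}(v)=A_\tau(v)B_\xi(v)$. It follows that

$$\begin{aligned}\Delta(P_{00},P_{01})+\Delta(P_{10},P_{11})&=4-2\sum_v(A_0+A_1)\sqrt{B_0B_1}\\&\le4-4\sum_v\sqrt{A_0A_1B_0B_1}=2\Delta(P_{00},P_{11}).\end{aligned}\tag{4}$$

Finally, given $t_i=0$, the law of $V_{ij}$ is $\bar P=(1-p)P_{00}+pP_{01}$, and $1+u_{ij}=P_{01}/\bar P$. For $u\ge-1$ we have $(\sqrt{1+u}+1)^2\le6\max\{1,|u|\}$, so $\psi(u)\le6(\sqrt{1+u}-1)^2$. Thus

$$\mathbb E_i\psi(u_{ij})\le6\Delta(P_{01},\bar P)\le6\Delta(P_{01},P_{00}).$$

Combine this with (3) and (4), and sum over $j$. ∎

**A Hidden Perturbation.** Let $\pi_s=P(\mathrm{Bin}(k,p)=s)$. Then $\pi_0\ge1/4$, $\pi_1\ge1/e$ and $\pi_2=\pi_1/2$. Define

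$$\varphi(y)=\frac1{6\pi_0},\quad-\frac2{6\pi_1},\quad\frac1{6\pi_2}$$

when $y$ has zero, one or two ones, respectively, and $\varphi(y)=0$ otherwise. Then $|\varphi|\le1$. For independent bits of mean $p$, both $\varphi(y)$ and $\varphi(y)\sum_jy_j$ have mean zero. By symmetry, so does each $\varphi(y)y_j$. Put

$$\theta(t,y,x)=\mathbf 1\{t=0\}\,(1-2x)\,\varphi(y).$$

**Lemma 3.** *Let $\gamma\in\{0,1\}$ be a function of $\hat n$, and let $\delta\le1/(dM)$. Then $\sum_i|\mathbb E[\theta(\omega_i)\gamma]|\le\beta$, where*

- *$\beta=1+\varepsilon(\Lambda+\sqrt{M\Lambda})$ under the privacy assumption of Theorem 4(a);*
- *$\beta=1+2\varepsilon\Lambda$ under that of Theorem 4(b).*

*Proof.* Suppose the protocol is private against $J\subseteq[k]$. Let $\Psi\in[-1,1]$ be a function of $(t,y)$ and the view of $J$. We claim that

$$|\mathbb E_i[(1-2x_i)\Psi]|\le\varepsilon\,\mathbb E_i|\Psi|+\delta.\tag{5}$$

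Fix $t$, $y$ and all of $x$ except $x_i$. Let $a_0,a_1$ be the means of $\Psi_+$ when $x_i=0,1$. Privacy gives

$$|a_0-a_1|\le(e^\varepsilon-1)\min\{a_0,a_1\}+\delta\le\varepsilon(a_0+a_1)+\delta.$$

The same holds for $(-\Psi)_+$. Adding the two bounds, halving and averaging proves (5).

*Case (b).* For $z\in[0,1]^k$, let $F(z)$ be the mean of $\varphi$ on independent bits with means $z_j$. The multilinear polynomial $F$ and its gradient vanish at $(p,\dots,p)$. Its second partial derivatives are at most $4$ in absolute value. For $z_j=p(1+u_j)$, Taylor's theorem gives

$$|F(z)|\le\min\Big\{1,\,2\Big(\frac1k\sum_j|u_j|\Big)^2\Big\}.$$

Split $\frac1k\sum_j|u_j|=s+l$, where $s$ collects the terms with $|u_j|\le1$. Then

$$|F(z)|\le4s^2+\min\{1,4l^2\}\le4s^2+2l\le\frac4k\sum_j\psi(u_j),\tag{6}$$

using Cauchy–Schwarz for $s^2$. By Lemma 2(i),

$$\mathbb E[\theta(\omega_i)\gamma]=\tfrac12\mathbb E_i[(1-2x_i)\gamma F(z_i)],\qquad z_{ij}=p(1+u_{ij}).$$

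Apply (5) with $J=[k]$ and $\Psi=\gamma F(z_i)$. By (6) and Lemma 2(ii), the absolute values sum to at most $2\varepsilon\Lambda+M\delta/2$.

*Case (a).* Since $\varphi$ has mean zero, revealing the bits one at a time gives $\varphi(y)=\sum_j(y_j-p)\varphi_j(y_{<j})$ with $|\varphi_j|\le2$. By Lemma 2(i),

$$\mathbb E[\theta(\omega_i)\gamma]=\sum_j\mathbb E_i[(1-2x_i)\Psi_{ij}],\qquad\Psi_{ij}=\tfrac12\gamma\,p\,u_{ij}\,\varphi_j(y_{i,<j}).$$

Here $|\Psi_{ij}|\le p|u_{ij}|\le1$, and $\Psi_{ij}$ is a function of $(t,y)$ and the view of DH $j$ alone. By (5), the required sum is at most $\frac\varepsilon k\sum_{i,j}\mathbb E_i|u_{ij}|+Mk\delta$. Since $|u|\le\psi(u)+\sqrt{\psi(u)}$, Cauchy–Schwarz and Lemma 2(ii) bound this by $\varepsilon(\Lambda+\sqrt{M\Lambda})+1$. ∎

*Proof of Theorem 4.* For $0\le\rho\le1$, the measure $\nu_\rho=(1+\rho\theta)\nu_0$ is a probability distribution. It raises the probability that $x=0$ and $y=0$ by $\rho\,\pi_0\varphi(0)/4=\rho/24$. Draw $\omega_1,\dots,\omega_M$ independently from $\nu_\rho$. Then $n\sim\mathrm{Bin}(M,\kappa-\rho/24)$ for some $\kappa\ge1/2$ that does not depend on $\rho$.

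Let $\gamma=\mathbf 1\{\hat n\le(\kappa-2\alpha)M\}$, and let $f(\rho)$ be its mean. For $\rho\in\{0,96\alpha\}$, Chebyshev's inequality puts $n$ within $\alpha M/2$ of its mean, except with probability $1/20$. In that event $n_0\le M/4\le n\le M$, so accuracy applies. Therefore

$$f(96\alpha)-f(0)\ge\left(\tfrac23-\tfrac1{20}\right)-\left(\tfrac13+\tfrac1{20}\right)>\tfrac15.\tag{7}$$

We bound $f'$ by random restrictions, as is done for the coin problem [17, 18, 19]. By the product rule, $f'(\rho)$ is the sum over $i$ of $\mathbb E[\theta(\omega_i)\gamma]$, where $\omega_i\sim\nu_0$ and the other coordinates have law $\nu_\rho$.

For $\rho\le1/2$ we have $\nu_\rho=\frac12\nu_0+\frac12\nu_{2\rho}$. Let $I$ be a uniformly random subset of $[M]$. Draw the coordinates in $I$ from $\nu_0$ and the others from $\nu_{2\rho}$. Conditioning on $i\in I$ gives exactly the distribution in the $i$-th term, so

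$$f'(\rho)=2\,\mathbb E\sum_{i\in I}\mathbb E\big[\theta(\omega_i)\gamma\mid I,\omega_{[M]\setminus I}\big].$$

Fixing the coordinates outside $I$ gives a protocol on the elements of $I$ with cost at most $C$ and the same privacy. Lemma 3 gives $|f'(\rho)|\le2\beta$.

By (7), $\beta\ge1/(960\alpha)$, and so $\beta-1\ge1/(2000\alpha)$. In case (b), this gives $\Lambda\ge1/(4000\alpha\varepsilon)$. In case (a), at least one of $\Lambda$ and $\sqrt{M\Lambda}$ is that large. Substituting $\Lambda=768C/(d-1)$ finishes the proof. ∎

### 5.2 Our Sketch vs. Arbitrary Mergeable Sketches

The condition $m\gtrsim\lambda^2/\varepsilon$ in Theorem 3 has two sources. One factor $\lambda$ comes from choosing among $w$ scales, and the other from the code length that a single element can consume. Their product is unavoidable.

**Theorem 5.** *Let $\alpha\le1/3$ and $v=\lfloor\log_3(N/n_0)\rfloor\ge81$. Every $(\alpha,n_0)$-accurate, public-hash private mergeable sketch has $b=\Omega((\log v)^2/\varepsilon)$ bits.*

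*Proof.* Fix nested sets $A_1\subset\dots\subset A_v$ with $|A_l|=3^ln_0$. The intervals $I_l=[(1-\alpha)|A_l|,(1+\alpha)|A_l|]$ are disjoint. By averaging, there is a seed for which the numbers $s_l=P(\mathcal A(\mathrm{sk}(A_l))\in I_l)$ sum to at least $2v/3$. Fix that seed.

Scan $l=1,\dots,v$, and close a block of indices as soon as its sum of $s_l$ exceeds $\sqrt v$. The number $W$ of completed blocks satisfies

$$W\ge\frac{2v/3-\sqrt v}{\sqrt v+1}\ge\frac{\sqrt v}2.$$

Let $T_r$ be the largest set of block $r$, and let $T_0=\emptyset$. Put $\tau=\lfloor\ln v/(4\varepsilon)\rfloor\ge1$.

*Step 1: a few elements cannot erase a block.* We use a packing argument [20] to show that

$$\mathrm{sk}(T_{r-1}\cup B)\ne\mathrm{sk}(T_r\cup B)\quad\text{whenever }|B|\le2\tau.\tag{8}$$

If equality held, merging with $A_l$ would give $\mathrm{sk}(A_l\cup B)=\mathrm{sk}(T_r\cup B)$ for every $l$ in block $r$. Applying privacy once for each element of $B$ would then give

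$$\sum_{l\text{ in block }r}s_l\le e^{2\varepsilon\tau}\sum_lP\big(\mathcal A(\mathrm{sk}(T_r\cup B))\in I_l\big)\le\sqrt v.$$

This contradicts the definition of a block.

*Step 2: each block offers many distinguishable choices.* Let $|B|\le\tau$. Choose an inclusion-minimal $Q\subseteq T_r$ with $\mathrm{sk}(T_{r-1}\cup B\cup Q)=\mathrm{sk}(T_r\cup B)$. Then $|Q|>\tau$, since otherwise $B\cup Q$ would violate (8).

The sketches $\mathrm{sk}(T_{r-1}\cup B\cup X)$, for $X\subseteq Q$, are all different. Indeed, suppose $X$ and $X'$ gave the same sketch and $e\in X\setminus X'$. Merging both with $Q\setminus\{e\}$ would show that $e$ can be removed from $Q$, contrary to minimality. Fix a list $Q(r,B)$ of $\tau$ distinct elements of $Q$.

*Step 3: counting states.* Given a $W\times\tau$ binary matrix with exactly $\tau$ ones, build a set as follows. Start with $B=\emptyset$. For $r=W,W-1,\dots,1$, add to $B$ the entries of $Q(r,B)$ marked by row $r$. Throughout, $|B|\le\tau$.

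Take two different matrices, and let $r$ be the largest row in which they differ. They reach row $r$ with the same $B$ and select different subsets of $Q(r,B)$. All later selections lie in $T_{r-1}$. By Step 2, the two final sets have different sketches after merging with $T_{r-1}$. They must therefore have different sketches before merging.

Hence $2^b\ge\binom{W\tau}{\tau}\ge W^\tau$, and $b\ge\tau\log W=\Omega((\log v)^2/\varepsilon)$. ∎

### 5.3 Results

**Theorem 6 (main result).** *There is an absolute constant $\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$, $\varepsilon\le1$, $n_0\ge512/(\alpha\varepsilon)$ and $N\ge n_0^3$.*

*(i) The minimum size of an $(\alpha,n_0)$-accurate, public-hash private mergeable sketch is*

$$\Theta\left(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}+\frac{(\log\log N)^2}{\varepsilon}\right)\text{ bits}.$$

*(ii) Let $d\ge3$, $\alpha\le(\log\log N)^{-2}$ and $0\le\delta\le1/(dM)$, with $M$ as in Theorem 4. The minimum cost of an $(\alpha,n_0)$-accurate protocol that is private against every group is*

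$$\Theta\left(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}\right).$$

*If $n_0=O(1/(\alpha\varepsilon))$, the same holds when privacy is required only against single DHs.*

*Proof.* Theorem 3 gives both upper bounds. The hypotheses imply $N\ge M$ and $N\ge n_0\lceil\alpha^{-2}\rceil$.

For (i), Theorems 2 and 4(b) with $d=3$ give the first two terms. Since $N/n_0\ge N^{2/3}$, Theorem 5 gives the third term when $v\ge81$. When $v<81$, $N$ is bounded and the second term dominates the third.

For (ii), combine Theorems 2 and 4(b). For single DHs, Theorem 2 suffices when $\varepsilon\ge\alpha$. When $\varepsilon<\alpha$, we have $M=O(1/(\alpha\varepsilon))$, and Theorem 4(a) gives $\Omega(d/(\alpha\varepsilon))$. ∎

**Comparison with DP-DICE.** The table gives orders of magnitude in the regime where FMS has $\Theta(\log N)$ columns.

| Method | Privacy for every hash | Bits per DH |
|---|---|---|
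| DP-DICE [1] | $(\varepsilon,\delta)$ | $\big(\alpha^{-2}+\sqrt{\log(1/\delta)}/(\alpha\varepsilon)\big)\log N$ |
| Theorem 3 | $(\varepsilon,0)$ | $\alpha^{-2}+1/(\alpha\varepsilon)+(\log\log N)^2/\varepsilon$ |
| Lower bound for mergeable sketches | $(\varepsilon,0)$ | $\alpha^{-2}+1/(\alpha\varepsilon)+(\log\log N)^2/\varepsilon$ |

The saving is a factor $\Omega(\log N)$ when $\alpha\le(\log\log N)^{-2}$, and $\Omega(\log N/(\log\log N)^2)$ for every $\alpha$.

## 6 Related Work

**Secret-Hash Methods.** Choi et al. [4], Smith et al. [5] and Dickens et al. [6] obtain privacy from the randomness of a hidden hash function. Hu et al. [21] use the randomness of the FM sketch within an MPC protocol. These guarantees do not protect against a party who knows the hash function.

**Public-Hash Methods.** DP-DICE [1] is the closest earlier work. Without privacy, estimation from the total number of set bits was studied by Lang [22]. Choi et al. [4] also add noise to a LogLog statistic, and Ghazi et al. [23] aggregate exponentially distributed Bloom filters. Pagh and Stausholm [24] and Hehir et al. [25] make the sketch itself private. That is a stronger requirement than ours, and their sketches retain all the geometric levels.

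**Lower Bounds.** Woodruff and Zhang [10] determined the non-private communication complexity. McGregor et al. [26] and Desfontaines et al. [27] limit accuracy when transcripts or sketches are exposed. Epasto et al. [28] prove space lower bounds for private distinct counting with deletions and repeated queries. Our bounds apply to a single release from reports that stay hidden. We are not aware of earlier proofs of the two privacy terms in this setting.

## 7 Conclusion and Future Work

We determined, up to constant factors, the size of a mergeable cardinality sketch whose estimate is $\varepsilon$-DP for every hash function. The optimal sketch removes the factor $\log N$ from DP-DICE and strengthens its privacy guarantee. For $\alpha\le(\log\log N)^{-2}$, interaction and private randomness cannot reduce the DHs' communication by more than a constant factor.

Our proved constants are large, and we have not implemented the protocol. Tuning the constants and designing a small aggregation circuit are natural next steps. It also remains to determine the optimal dependence on $N$ under approximate privacy, and under pure privacy for interactive protocols with constant $\alpha$.
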